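# A short proof of the unbiased risk comparisons for Stein's covariance estimator

Claude

*Autonomous unpublished manuscript*

**Abstract**

Stein's covariance estimator can be compared with the maximum likelihood estimator (MLE) through the unbiased estimator of risk (UBEOR) under entropy loss. For a normal sample of size $n$ in dimension $p$, with $n\geqslant p>1$, Rajaratnam and Vincenzi proved that Stein's raw estimator preserves the order of the sample eigenvalues and has a smaller UBEOR than the MLE whenever the ratios of adjacent eigenvalues are small enough. They also proved that, for fixed $n$, the limiting gain as these ratios vanish increases with $p$. Their proof rests on a product inequality, established by a two-step induction. This note reads the whole result off one identity, obtained by pairing the $j$th largest eigenvalue with the $j$th smallest. The same identity yields an explicit threshold: for all $n\geqslant p>1$, ratios of at most $1/100$ secure at least half of the limiting gain. Their fixed-$p$, large-$n$ formulas for the raw estimator at vanishing ratios, and for the isotonized estimator at equal eigenvalues, are also recovered. All comparisons concern values of the UBEOR rather than risk functions.

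*Keywords:* Covariance estimation, Unbiased estimator of risk, Entropy loss, Eigenvalues, Isotonization

## 1. Introduction

Many multivariate procedures begin with an estimate of a covariance matrix. When the sample is not large relative to the dimension, the eigenvalues of the MLE are too dispersed, and it pays to draw them together. Stein [7] derived a rule for doing so from an unbiased estimator of risk. His "raw" rule can produce negative or disordered eigenvalues, so it is followed by an isotonizing algorithm. Simulation studies of the resulting estimator include those of Lin and Perlman [4] and of Naul, Rajaratnam and Vincenzi [5].

A theoretical account was given by Rajaratnam and Vincenzi [6]. Their paper labels no statement a theorem. We take its main result to be Proposition 3, the comparison that holds for every $n\geqslant p>1$: the raw estimator has a smaller UBEOR than the MLE when the sample eigenvalues are well separated, and the limiting gain grows with $p$. Their Lemmas 2 and 3 measure this gain for large $n$ and contrast it with the gain due to isotonization. All three statements are proved here in full. The other formal statements of [6], on the singularities of the raw UBEOR and its pointwise expansion in $n$, are neither used nor revisited.

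The proof in [6] reduces the growth in $p$ to the inequality

$$
\frac{n}{n-p}\prod_{j=1}^{p}\frac{n+p+1-2j}{n+p+2-2j}>1 .
$$

This is established by an induction from $p$ to $p+2$, with two base cases and a re-indexing of the product, and the positivity of the gain is deduced afterwards. We know of no other proof of the full proposition. Positivity alone is classical, because the limiting gain equals the difference in risk between the MLE and the minimax estimator of James and Stein [3]. Its sign follows from the concavity of the logarithm, as in [8, Proposition 2.2], but that argument does not compare different dimensions.

The present proof writes the limiting gain as a sum of positive terms, each increasing in $p$. It needs no induction and no auxiliary inequality. The device is the familiar one of pairing opposite ends of an arithmetic progression. That symmetry is implicit in the induction step of [6], which splits off the two extreme factors of the product; the saving comes from applying it directly to the gain. For the isotonized estimator, the standard divided-difference form of the UBEOR (see [2] and [8, Lemma 2.4]) turns the calculation into a count of terms.

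Sections 2 and 3 fix the notation. Section 4 treats the raw estimator, Section 5 treats the isotonized estimator, and Section 6 concludes. The proofs are collected in the Supplemental Material that follows the references.

## 2. Preliminaries

Let $\boldsymbol X_1,\ldots,\boldsymbol X_n$ be independent $\mathcal N_p(0,\Sigma)$ vectors, with $\Sigma$ positive definite and $n\geqslant p>1$. Write $\sum_i\boldsymbol X_i\boldsymbol X_i^t=H\,\mathrm{diag}(l_1,\ldots,l_p)H^t$, where $H$ is orthogonal and, almost surely, $l_1>\cdots>l_p>0$. The estimators of interest have the form $H\,\mathrm{diag}(\varphi_1(\boldsymbol l),\ldots,\varphi_p(\boldsymbol l))H^t$. The MLE has $\varphi_j=l_j/n$, and Stein's raw estimator has

$$
\varphi_j=\frac{l_j}{\alpha_j},\qquad \alpha_j:=n-p+1+2\sum_{i\neq j}\frac{l_j}{l_j-l_i}. \tag{1}
$$

The isotonizing algorithm [4, 7] merges neighboring indices, adding their numerators and their denominators, until the denominators are positive and the quotients are ordered. We need only the form of its output. This is a partition of $\{1,\ldots,p\}$ into blocks $B$ of consecutive indices, with

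$$
\sum_{i\in B}\alpha_i>0\qquad\text{and}\qquad \varphi_j=\frac{\sum_{i\in B}l_i}{\sum_{i\in B}\alpha_i}\quad (j\in B). \tag{2}
$$

Under the entropy loss $\mathrm{tr}(\widehat\Sigma\Sigma^{-1})-\ln\det(\widehat\Sigma\Sigma^{-1})-p$, Stein's UBEOR [7] is

$$
F=\sum_{j=1}^p\Big[\alpha_j\psi_j+2l_j\frac{\partial\psi_j}{\partial l_j}-\ln\psi_j\Big]-c_{p,n}, \tag{3}
$$

where $\psi_j:=\varphi_j/l_j$ and $c_{p,n}:=p+\sum_{j=1}^p\mathbb E\ln\chi^2_{n-j+1}$. As in [6], the results below are statements about the function (3), so its unbiasedness does not enter the proofs.

## 3. Basic properties of the UBEOR

Put $x_j:=l_{j+1}/l_j$ and $\boldsymbol x:=(x_1,\ldots,x_{p-1})$, and define

$$
k_j:=p+1-2j,\qquad u_{ij}=u_{ji}:=\frac{l_j}{l_i-l_j}=\frac{x_i\cdots x_{j-1}}{1-x_i\cdots x_{j-1}}\quad(i<j).
$$

The fraction $l_j/(l_j-l_i)$ equals $-u_{ij}$ for $i<j$ and $1+u_{ij}$ for $i>j$. Hence

$$
\alpha_j=a_j(\boldsymbol x):=n+k_j+2\sum_{i>j}u_{ij}-2\sum_{i<j}u_{ij}. \tag{4}
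$$

In particular $\sum_j a_j=np$. Taking $\psi_j=1/n$ in (3) therefore shows that the UBEOR of the MLE is the constant

$$
K^{\rm ml}_{p,n}=p+p\ln n-c_{p,n}. \tag{5}
$$

For the raw estimator, $\psi_j=1/\alpha_j$ and

$$
l_j\frac{\partial\alpha_j}{\partial l_j}=-2\sum_{i\ne j}\frac{l_il_j}{(l_i-l_j)^2}=-2\sum_{i\neq j}u_{ij}(1+u_{ij}).
$$

Its UBEOR is thus a function $f^{\rm St}$ of $\boldsymbol x$, given by

$$
K^{\rm ml}_{p,n}-f^{\rm St}(\boldsymbol x)=-\sum_{j=1}^p\ln\frac{a_j}{n}-\sum_{j=1}^p\frac{4}{a_j^2}\sum_{i\neq j}u_{ij}(1+u_{ij}). \tag{6}
$$

Let $\Omega_{p,n}$ be the set of $\boldsymbol x\in(0,1)^{p-1}$ at which every $a_j$ is positive. Formula (6) defines $f^{\rm St}$ continuously on $\Omega_{p,n}$ and, more generally, wherever all the $a_j$ are positive in $[0,1)^{p-1}$. On $\Omega_{p,n}$, the raw estimator preserves the order of the eigenvalues exactly when

$$
a_{j+1}-x_ja_j\geqslant0,\qquad j=1,\ldots,p-1. \tag{7}
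$$

## 4. The UBEOR of Stein's raw estimator

Widely separated eigenvalues correspond to $\boldsymbol x$ near $\boldsymbol 0$. Denote the limiting gain by

$$
D_{p,n}:=K^{\rm ml}_{p,n}-f^{\rm St}(\boldsymbol 0).
$$

### 4.1. The cases $p=2,3,4$

At the origin, the denominators $a_j$ are $n\pm1$ for $p=2$. They are $n$ and $n\pm2$ for $p=3$, and $n\pm1$ and $n\pm3$ for $p=4$. By (6),

$$
e^{-D_{2,n}}=1-\frac1{n^2},\qquad e^{-D_{3,n}}=1-\frac4{n^2},\qquad e^{-D_{4,n}}=\Big(1-\frac9{n^2}\Big)\Big(1-\frac1{n^2}\Big).
$$

Each pair placed symmetrically about $n$ contributes a gain, and raising the dimension widens every pair. The general proof consists of this observation.

### 4.2. The case of arbitrary $p$

The pairing gives

$$
D_{p,n}=\sum_{1\leqslant j\leqslant p/2}-\ln\left(1-\frac{(p+1-2j)^2}{n^2}\right). \tag{8}
$$

Both the sign of the gain and its growth in $p$ are visible term by term, which leads to the main result.

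**Proposition 1** ([6, Proposition 3]). *Let $n\geqslant p>1$. There is a $\delta>0$ such that, at every $\boldsymbol x\in\Omega_{p,n}$ with $\|\boldsymbol x\|<\delta$, Stein's raw estimator preserves the order of the sample eigenvalues and $f^{\rm St}(\boldsymbol x)<K^{\rm ml}_{p,n}$. For fixed $n$, the gain $D_{p,n}$ is strictly increasing in $p$ on $1<p\leqslant n$.*

Proposition 1 leaves open whether the neighborhood shrinks as $n$ and $p$ grow. The next statement shows that it does not. It goes beyond [6] and is not needed for the other results.

**Proposition 2.** *Let $n\geqslant p>1$ and $0<x_j\leqslant1/100$ for all $j$. Then $\boldsymbol x\in\Omega_{p,n}$, Stein's raw estimator preserves the order of the sample eigenvalues, and*

$$
K^{\rm ml}_{p,n}-f^{\rm St}(\boldsymbol x)\geqslant \tfrac12 D_{p,n}.
$$

The constant $1/100$ has not been optimized. Identity (8) also determines the relative size of the gain in large samples.

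**Lemma 1** ([6, Lemma 2]). *For fixed $p>1$, as $n\to\infty$,*

$$
\kappa_0:=\frac{D_{p,n}}{K^{\rm ml}_{p,n}}\sim\frac{p-1}{3n}.
$$

## 5. The UBEOR of Stein's isotonized estimator

Let $f^{\rm St+iso}$ denote the UBEOR of the isotonized estimator as a function of $\boldsymbol x$. We study it near $\boldsymbol 1=(1,\ldots,1)$, where the sample eigenvalues coincide. Substituting $\psi_j=\varphi_j/l_j$ in (3) and combining the terms indexed by $(i,j)$ and $(j,i)$ gives the divided-difference form

$$
F=\sum_{j=1}^p\big[(n-p-1)\psi_j-\ln\psi_j\big]+2T-c_{p,n},\qquad
T:=\sum_{j=1}^p\frac{\partial\varphi_j}{\partial l_j}+\sum_{i<j}\frac{\varphi_i-\varphi_j}{l_i-l_j}. \tag{9}
$$

Where two estimators take the same value, their UBEORs can differ only through $T$.

### 5.1. The case $p=2$

Here $a_2=n-1-2x_1/(1-x_1)$ is negative for $x_1$ near $1$, so the algorithm returns $\varphi_1=\varphi_2=(l_1+l_2)/(2n)$. This agrees with the MLE when $l_1=l_2$. The value of $T$ is $1/n$ for the pooled estimator and $3/n$ for the MLE, so the gain at $x_1=1$ is $4/n$.

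### 5.2. The case of arbitrary $p$

The same count works in every dimension. Since the $\alpha_j$ are undefined at $\boldsymbol 1$, we include in the statement the fact that complete pooling occurs nearby.

**Lemma 2** ([6, Lemma 3 and Eq. (D.15)]). *Let $n\geqslant p>1$. For $\boldsymbol x\in(0,1)^{p-1}$ close enough to $\boldsymbol 1$, the isotonizing algorithm pools all $p$ eigenvalues. The function $f^{\rm St+iso}$ extends continuously to $\boldsymbol 1$, and*

$$
G_{p,n}:=K^{\rm ml}_{p,n}-f^{\rm St+iso}(\boldsymbol 1)=\frac{p(p+1)-2}{n}. \tag{10}
$$

*For fixed $p>1$, as $n\to\infty$,*

$$
\kappa_1:=\frac{G_{p,n}}{D_{p,n}}\sim\frac{6[p(p+1)-2]\,n}{p(p^2-1)}
$$

*and*

$$
\kappa_2:=\frac{G_{p,n}}{K^{\rm ml}_{p,n}}=2\left[1-\frac{2}{p(p+1)}\right]\left[1-\frac{2p^2+3p-1}{6(p+1)n}\right]+O\Big(\frac1{n^2}\Big).
$$

## 6. Summary and concluding remarks

Each of the two extreme regimes of Stein's estimator has an elementary explanation. When the eigenvalue ratios vanish, the denominators of the raw estimator lie symmetrically about $n$. Pairing them shows that the gain is positive and increasing in $p$. It also cancels the first-order terms, leaving a gain of order $n^{-2}$ for fixed $p$. When the eigenvalues coincide, pooling replaces $p(p+1)/2$ terms of size $1/n$ in the UBEOR by the equivalent of a single one, and the gain is of order $n^{-1}$. These comparisons are local, and no dominance at the level of risk functions is asserted.

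## References

[1] Abramowitz, M., Stegun, I.A.: *Handbook of Mathematical Functions*. Dover (1964)

[2] Dey, D.K., Srinivasan, C.: Estimation of a covariance matrix under Stein's loss. Ann. Statist. **13**, 1581–1591 (1985)

[3] James, W., Stein, C.: Estimation with quadratic loss. In *Proc. Fourth Berkeley Symp. Math. Statist. Probab.*, vol. 1, 361–379 (1961)

[4] Lin, S., Perlman, M.: A Monte Carlo comparison of four estimators of a covariance matrix. In *Multivariate Analysis VI* (P.R. Krishnaiah, ed.), 411–429. North-Holland, Amsterdam (1985)

[5] Naul, B., Rajaratnam, B., Vincenzi, D.: The role of the isotonizing algorithm in Stein's covariance matrix estimator. Comput. Statist. **31**, 1453–1476 (2016)

[6] Rajaratnam, B., Vincenzi, D.: A theoretical study of Stein's covariance estimator. Biometrika **103**, 653–666 (2016). Statement and equation numbers refer to the preprint version.

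[7] Stein, C.: Lectures on the theory of estimation of many parameters. J. Math. Sci. **34**, 1373–1403 (1986)

[8] Tsukuma, H.: Estimation of a high-dimensional covariance matrix with the Stein loss. arXiv:1506.00748 (2015)

## Supplemental Material

### A. Proofs of the propositions and lemmas

**Proof of Proposition 1.** At $\boldsymbol x=\boldsymbol 0$ every $u_{ij}$ vanishes. Hence $a_j=n+k_j\geqslant1$ by (4), and $D_{p,n}=-\sum_j\ln(1+k_j/n)$ by (6). Since $k_{p+1-j}=-k_j$, adding the terms $j$ and $p+1-j$ gives (8). An unpaired middle term has $k_j=0$ and contributes nothing.

Every term of (8) is positive, so $D_{p,n}>0$. Replacing $p$ by $p+1\leqslant n$ increases every term and removes none, so $D_{p+1,n}>D_{p,n}$.

Finally, the functions $K^{\rm ml}_{p,n}-f^{\rm St}$ and $a_{j+1}-x_ja_j$ are continuous and positive at $\boldsymbol 0$, hence positive nearby. By (7), this completes the proof. $\square$

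**Proof of Proposition 2.** Put $\delta=1/100$ and $d_j=n+k_j$, so that $d_1>\cdots>d_p\geqslant1$. We have $0\leqslant u_{ij}\leqslant\delta^{|i-j|}/(1-\delta)$ and $1+u_{ij}\leqslant1/(1-\delta)$. Summing geometric series, and noting that the two sums in (4) enter with opposite signs, we obtain

$$
|a_j-d_j|\leqslant\frac{2\delta}{(1-\delta)^2}<0.03,\qquad \sum_{i\neq j}u_{ij}(1+u_{ij})\leqslant\frac{2\delta}{(1-\delta)^3}<0.021 .
$$

Thus $0.97\,d_j<a_j<1.03\,d_j$, and $\boldsymbol x\in\Omega_{p,n}$. Since $d_j=d_{j+1}+2\leqslant3d_{j+1}$, we also have $a_{j+1}/a_j>0.3>x_j$, which gives (7).

For the logarithmic terms of (6) we use $\ln t\leqslant t-1$, followed by the sign argument of Dey and Srinivasan [2, Theorem 3.1]:

$$
\sum_j\ln\frac{a_j}{d_j}\leqslant\sum_j\frac{a_j-d_j}{d_j}=2\sum_{i<j}u_{ij}\Big(\frac1{d_i}-\frac1{d_j}\Big)\leqslant0 .
$$

As $4\times0.021/0.97^2<0.09$, formula (6) now gives

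$$
K^{\rm ml}_{p,n}-f^{\rm St}(\boldsymbol x)\geqslant D_{p,n}-0.09\sum_jd_j^{-2}. \tag{A.1}
$$

We bound the last sum by pairing once more. For $1\leqslant k\leqslant n-1$,

$$
\frac{n}{k(n-k)}=\frac1k+\frac1{n-k}\leqslant2,\qquad\text{whence}\qquad \frac1{(n-k)^2}+\frac1{(n+k)^2}\leqslant\frac{4k^2}{n^2}+\frac{k^2}{n^2}.
$$

Let $Q=\sum_{j\leqslant p/2}k_j^2/n^2$, so that $Q\leqslant D_{p,n}$ by (8). The paired indices contribute at most $5Q$ to $\sum_jd_j^{-2}$. If $p$ is odd, then $k_1\geqslant2$ and the middle index contributes $n^{-2}\leqslant Q/4$. Therefore $\sum_jd_j^{-2}\leqslant5.25\,D_{p,n}$. Since $0.09\times5.25<1/2$, the claim follows from (A.1). $\square$

**Proof of Lemma 1.** Since $\sum_{j\leqslant p/2}k_j^2=p(p^2-1)/6$, identity (8) gives

$$
D_{p,n}=\frac{p(p^2-1)}{6n^2}+O(n^{-4}). \tag{A.2}
$$

As in [6], we expand $K^{\rm ml}_{p,n}$ by means of the classical formula [1, 6.3.18]

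$$
\frac{\Gamma'(z)}{\Gamma(z)}=\ln z-\frac1{2z}-\frac1{12z^2}+O(z^{-4})\qquad(z\to+\infty).
$$

With $z=(m+1)/2$, it yields

$$
\mathbb E\ln\chi^2_{m+1}=\ln2+\frac{\Gamma'(z)}{\Gamma(z)}=\ln m+\frac1{6m^2}+O(m^{-3}).
$$

Taking $m=n-j$ and using (5), we find

$$
K^{\rm ml}_{p,n}=-\sum_{j=1}^p\ln\Big(1-\frac jn\Big)-\frac p{6n^2}+O(n^{-3})=\frac{p(p+1)}{2n}+\frac{p(2p^2+3p-1)}{12n^2}+O(n^{-3}). \tag{A.3}
$$

Dividing (A.2) by (A.3) proves the lemma. $\square$

**Proof of Lemma 2.** For $1\leqslant q<p$, summing (4) over $j>q$ gives

$$
\sum_{j>q}a_j=\sum_{j>q}(n+k_j)-2\sum_{i\leqslant q<j}u_{ij}\longrightarrow-\infty\qquad(\boldsymbol x\to\boldsymbol 1).
$$

Near $\boldsymbol 1$, condition (2) therefore forbids $\{q+1,\ldots,p\}$ from being a block. So there is only one block, and $\varphi_j=(l_1+\cdots+l_p)/(np)$ for all $j$.

Now compare this estimator with the MLE in (9). For both, $\psi_j\to1/n$ as $\boldsymbol x\to\boldsymbol 1$, so the bracketed terms have the same limit. For the MLE, each of the $p(p+1)/2$ terms of $T$ equals $1/n$. For the pooled estimator, the divided differences vanish and the derivatives add up to $1/n$. Twice the difference of these two values of $T$ is (10).

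Dividing (10) by (A.2) and by (A.3) gives the formulas for $\kappa_1$ and $\kappa_2$, respectively. $\square$
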